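\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Characterizing the Weibull distribution from four observations and general lifetime models from five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many observations are needed to recognize a lifetime model whose shape and scale parameters are both unknown. What remains of a sample after these parameters are eliminated is its configuration, the vector of standardized logarithms. We prove that the law of the configuration of four independent observations characterizes the two-parameter Weibull family among all distributions on the positive half-line. We also prove that five observations determine, up to location and scale, every log-lifetime distribution that has a square-integrable density and satisfies Carleman's condition. The classical theorems of Zinger and Prokhorov on this problem of Kolmogorov use six observations. Three observations are shown to be insufficient for the same class. Both characterizations rely on fractional moments of pairwise log-differences, continued to complex orders. The Weibull case also uses the absence of zeros of the Riemann zeta function in $\re z>1$. Finally, we obtain a test of the Weibull model that is consistent against every alternative when the data come in groups of four with unrelated parameters.
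\end{abstract}

\section{Introduction}

The two-parameter Weibull distribution is a standard model for failure times and for the strength of materials. On the logarithmic scale it is a location--scale family, and much of its inference rests on this fact. The explicit estimators of \citet{Menon1963} and \citet{Sadani2019} are equivariant, and so are the fractional pairwise log-difference (FPLD) estimators of \citet{VQa}, which contain both. Their standardized errors and residuals therefore have parameter-free laws, which can be tabulated once for each sample size.

Such tables presuppose the model. Checking it is delicate when the data come in many small groups, each with its own shape and scale. However many groups there are, an invariant procedure can learn only the law of the standardized residuals of one group. Whether this law determines the parent distribution up to location and scale is a problem posed by Kolmogorov; see \citet[Chapter~13]{KLR1973}.

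Several answers are classical. If only the location is unknown, three observations suffice when the characteristic function has no zeros \citep{Kotlarski1967}. With both parameters unknown, \citet{Zinger1956} characterized the normal law for sample sizes $n\geqslant6$; see also \citet{ZL1964}. \citet{Prokhorov1965} treated more general densities under a Cram\'er-type condition, again for $n\geqslant6$. Less restrictive sufficient conditions were given by \citet{ZK1977}, and stability was studied by \citet{Zinger1981}; we know these two notes only through their abstracts. \citet{Small1983} proved uniqueness when the laws for all sample sizes are given. The number six has a simple explanation. Three pairs give three independent logarithms of absolute differences, and for these the scale acts as a location parameter. We are not aware of an earlier theorem with $n<6$ for the Weibull family or for a general class of distributions.

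More recent work concerns one large sample with common parameters, as in the tests of fit of \citet{Ebner2022} and \citet{MM2023}. The FPLD construction has also been carried over to the Fr\'echet distribution \citep{VQb}, whose log-differences are logistic as well.

The aim of this paper is to show that fractional moments of log-differences lead to characterizations with fewer than six observations. The starting point is that four observations determine the product of the fractional moment function and the Mellin transform of the squared modulus of the characteristic function. For the Weibull model, the first factor is the normalizing constant of the FPLD estimator and the second has no zeros in the right half-plane.

There are three main results. First, four observations characterize the Weibull family (Theorem~\ref{thm:four}). Second, five observations characterize every model whose log-lifetime has a square-integrable density and satisfies Carleman's condition (Theorem~\ref{thm:five}). Neither theorem assumes anything about the competing distribution. Third, three observations are not enough for this class (Theorem~\ref{thm:three}). We do not decide whether three suffice for the Weibull family, or whether four suffice for the whole class.

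Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:four}, \ref{sec:five} and~\ref{sec:three} prove the three theorems. Section~\ref{sec:test} gives the application to testing, and Section~\ref{sec:end} concludes.

\section{Model and configuration statistics}\label{sec:model}

Let $V$ be a real random variable, regarded as a log-lifetime, and let $V_1,V_2,\ldots$ be independent copies of it. Write $\overline V$ and $S$ for the mean and standard deviation of the first $n$ copies. Their \emph{configuration} is
\[
C_n(V)\coloneqq\left(\frac{V_1-\overline V}{S},\ldots,\frac{V_n-\overline V}{S}\right),
\]
with $C_n(V)=0$ if $S=0$. We write $Y\sim_nZ$ when $C_n(Y)$ and $C_n(Z)$ have the same law. We say that $Y$ and $Z$ have the same \emph{type} when $Z\stackrel{d}{=}m+\rho Y$ for some $m\in\R$ and $\rho>0$.

A statistic is \emph{invariant} if it does not change when one map $v\mapsto m+\rho v$, $\rho>0$, is applied to all its arguments. The invariant statistics are exactly the functions of the configuration. Thus, $Y\sim_nZ$ means that every invariant statistic of at most $n$ observations has the same law for $Y$ and $Z$. In what follows $Y$ has a density. Then $Z$ has no atoms, because $\Prob(Z_1=Z_2)=\Prob(Y_1=Y_2)=0$.

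If $X$ is Weibull with shape $k$ and scale $\lambda$, then $Y=k\log(X/\lambda)$ has the minimum-type Gumbel law,
\begin{equation}\label{eq:gumbel}
\Prob(Y\leqslant y)=1-\exp(-\e^y),\qquad \E[\e^{wY}]=\Gamma(1+w),\quad \re w>-1.
\end{equation}

\begin{remark}\label{rem:res}
Let $(\widehat k,\widehat\lambda)$ be any equivariant estimator, such as an FPLD estimator or the maximum likelihood estimator. The residuals $(X_i/\widehat\lambda)^{\widehat k}$, $1\leqslant i\leqslant n$, and $C_n(\log X)$ are functions of each other. The results below therefore apply to these residuals.
\end{remark}

\begin{example}
The logistic law of $Y_1-Y_2$ does not characterize the model. Let $E_j$ be independent standard exponential variables. For every choice of signs, $V=\sum_{j\geqslant1}\pm(E_j-1)/j$ satisfies
\[
\E[\e^{it(V_1-V_2)}]=\prod_{j\geqslant1}(1+t^2/j^2)^{-1}=\frac{\pi t}{\sinh(\pi t)},
\]
so $V_1-V_2$ is standard logistic. Ambiguities of this kind are well known \citep{Kotlarski1962}.
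\end{example}

We shall use two consequences of $Y\sim_nZ$.

\begin{lemma}\label{lem:average}
Let $Y\sim_nZ$ and let $K:\R^n\to[0,\infty]$ be measurable. Then
\[
\int_0^\infty\!\!\int_\R\E[K(m+\rho V_1,\ldots,m+\rho V_n)]\dd m\,\frac{{\rm d}\rho}{\rho}
\]
is the same for $V=Y$ and $V=Z$. This also holds for complex $K$ if the integral is finite for $|K|$ and $V=Y$.
\end{lemma}
\begin{proof}
The statistic $\iint K(m+\rho v_1,\ldots,m+\rho v_n)\dd m\dd\rho/\rho$ is invariant. Apply the theorems of Tonelli and Fubini.
\end{proof}

Put $D_V=V_1-V_2$, $\varphi_V(t)=\E[\e^{itV}]$ and $\psi_V=|\varphi_V|^2$, and define
\[
c_V(z)\coloneqq\E[|D_V|^z],\qquad M_V(z)\coloneqq\int_0^\infty\psi_V(t)\,t^{z-1}\dd t.
\]

\begin{lemma}\label{lem:product}
Let $Y\sim_4Z$, $r>0$ and $c_Y(r)M_Y(r)<\infty$. Then $c_Z(r)$ and $M_Z(r)$ are finite, and
\begin{equation}\label{eq:product}
c_Y(z)M_Y(z)=c_Z(z)M_Z(z),\qquad \re z=r.
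\end{equation}
If the hypothesis holds for $r=1$, then $c_Y$ and $c_Z$ are holomorphic in $|\re z|<1$, where
\begin{equation}\label{eq:reflect}
c_Y(z)c_Y(-z)=c_Z(z)c_Z(-z).
\end{equation}
\end{lemma}
\begin{proof}
The invariant statistic $Q=(V_1-V_2)/(V_3-V_4)$ has characteristic function $\E[\psi_V(t/|D_V|)]$. Since $\psi_V\geqslant0$, Tonelli's theorem gives
\[
\int_0^\infty\E[\psi_V(t/|D_V|)]\,t^{r-1}\dd t=c_V(r)M_V(r).
\]
Both factors are strictly positive, so both are finite for $V=Z$. Fubini's theorem then gives \eqref{eq:product}. If $M_V(1)<\infty$, then $D_V$ has a bounded density. Together with $c_V(1)<\infty$, this makes $c_V$ holomorphic in $|\re z|<1$. There, $c_V(z)c_V(-z)=\E[|Q|^z]$.
\end{proof}

\section{Characterization of the Weibull distribution}\label{sec:four}

In this section, $Y$ has the law \eqref{eq:gumbel} and $Z\sim_4Y$. We first show that, in a suitable unit, $Z$ has at least the variance of $Y$. We then represent $Y$, up to a small error, as a randomly shifted and randomly enlarged copy of $Z$. The two facts are compatible only if the types agree.

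\subsection{Comparison of the fractional moments}

Let $\zeta$ be the Riemann zeta function and $\eta(z)=(1-2^{1-z})\zeta(z)$. For $\re z>0$,
\begin{equation}\label{eq:cM}
c_Y(z)=2\Gamma(z+1)\eta(z),\qquad
M_Y(z)=2\pi^{-z}\Gamma(z+1)(1-2^{-z-1})\zeta(z+1).
\end{equation}
The first expression is the logistic moment formula used by \citet{VQa}. The second follows from $\psi_Y(t)=2\pi t\sum_{j\geqslant0}\e^{-(2j+1)\pi t}$, $t>0$. Both extend to meromorphic functions of order one. By the Euler product, $M_Y$ has no zeros in $\re z>0$ and $c_Y$ has none in $\re z>1$.

The next proof adapts the Blaschke product argument of phase retrieval \citep{Akutowicz1956}.

\begin{lemma}\label{lem:unit}
After multiplying $Z$ by a positive constant, we have $\Var(Z)\geqslant\Var(Y)$ and
\begin{equation}\label{eq:tails}
\E[\e^{s|Z|}]<\infty\quad(s<1),\qquad \int_\R\psi_Z(t)\,\e^{b|t|}\dd t<\infty\quad(b<\pi).
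\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:product} applies for every $r>0$. Hence, $c_Z$ is holomorphic in $\re z>-1$ and $M_Z$ is holomorphic in $\re z>0$. Put $B=c_Y/c_Z$. In $\re z>0$ we have $B=M_Z/M_Y$, so $B$ has no poles there. By \eqref{eq:reflect}, $B$ extends meromorphically to the plane, with $B(z)B(-z)=1$, $B(0)=1$, and $|B|=1$ on the imaginary axis.

The zeros $z_j$ of $B$, counted with multiplicity, thus lie in $\re z>0$, and its poles are the points $-z_j$. Since $c_Y=Bc_Z$, the $z_j$ are among the zeros of $\eta$, an entire function of order one. Therefore,
\[
0<\re z_j\leqslant1,\qquad \sum_j|z_j|^{-1-\delta}<\infty\quad(\delta>0).
\]

We next bound the order of $B$. There is $a>0$ such that $c_Z(R)\geqslant a^R$ and $M_Z(R)\geqslant a^R$ for $R\geqslant1$. By \eqref{eq:product} and \eqref{eq:cM}, both quantities are at most $\exp\{O(R\log R)\}$ as $R\to\infty$. On the half-circle $|z|=R$, $\re z>0$,
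\[
|B(z)|\leqslant\frac{(\re z)^{-1}+M_Z(R)}{|M_Y(z)|},\qquad
|B(-z)|\leqslant\frac{1+c_Z(R)}{|c_Y(z)|}.
\]
By Nevanlinna's first main theorem \citep[Chapter~1]{Hayman1964}, the means of $\log^+|1/M_Y|$ and $\log^+|1/c_Y|$ over $|z|=R$ are $O(R^{1+\delta})$ for every $\delta>0$. So is the mean of $\log^+|B|$. In view of the distribution of its poles, $B$ has order at most one. Hadamard's factorization theorem gives
\[
B(z)=\e^{\alpha z}\prod_j\frac{z_j-z}{z_j+z}\,\e^{2z/z_j}.
\]

Since $\sum_j\re(1/z_j)\leqslant\sum_j|z_j|^{-2}<\infty$ and $B(r)>0$ for $r>0$, there is a real $\alpha'$ such that
\[
B(r)=\e^{\alpha'r}\prod_j\left|\frac{z_j-r}{z_j+r}\right|,\qquad r>0.
\]
Replacing $Z$ by $\e^{\alpha'}Z$ removes the exponential factor. Then $B(r)\leqslant1$, and
\[
-\log B(r)=\frac12\sum_j\log\left(1+\frac{4r\re z_j}{|z_j-r|^2}\right)
\leqslant2r\sum_j|z_j-r|^{-2}=o(r)
\]
as $r\to\infty$. The last step is dominated convergence, since $|z_j-r|\geqslant|z_j|$ for $r\geqslant2$.

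The inequality $B(2)\leqslant1$ says that $\Var(Z)\geqslant\Var(Y)$. For integers $j\geqslant1$, we have $c_Z(j)\leqslant2\,j!\,\e^{o(j)}$ and $M_Z(j)\leqslant M_Y(j)$. Expanding the exponentials in series gives $\E[\e^{s|D_Z|}]<\infty$ for $s<1$ and the second part of \eqref{eq:tails}. The first part follows by conditioning on $Z_2$.
\end{proof}

From now on, $Z$ is scaled as in Lemma~\ref{lem:unit} and translated so that $\E[Z]=0$.

\subsection{A random affine representation}

We use three observations to select an affine map, and apply that map to the fourth. The selection is made with a wavelet transform, in the sense of \citet{GM1984}.

Fix $0<\varepsilon\leqslant1$. For large $T$, put $L=\pi T$, $A=L/\varepsilon^2$ and $N=LA$, and let
\[
g(y)=\frac{A^N}{\Gamma(N)}\,y^{N-1}\e^{-Ay}\e^{iTy}\,\mathbf 1_{\{y>0\}}.
\]
Thus, $|g|$ is a gamma density with mean $L$ and variance $\varepsilon^2$. For $V\in\{Y,Z\}$, write
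\[
W_V(m,\rho)=\E[g(m+\rho V)],\qquad H_V(w)=\E[\e^{wV}].
\]
For $0<s\leqslant1$, define the following positive measures on $\R\times(0,\infty)$:
\[
{\rm d}\Pi_V=\Prob(m+\rho V\leqslant0)\,|W_V|^2\dd m\,\frac{{\rm d}\rho}{\rho},\qquad
{\rm d}\Pi_{V,s}=\e^{-sm/\rho}\,|W_V|^2\dd m\,\frac{{\rm d}\rho}{\rho}.
\]
The bound $\Prob(Y\leqslant y)\leqslant\e^y$ and Markov's inequality give
\begin{equation}\label{eq:dom}
\Pi_Y\leqslant\Pi_{Y,1},\qquad \Pi_Z\leqslant H_Z(-s)\,\Pi_{Z,s}\quad(s<1).
\end{equation}
The function $m\mapsto\e^{-sm/(2\rho)}W_V(m,\rho)$ is bounded and integrable, and
\begin{equation}\label{eq:FT}
\int_\R\e^{-ium-sm/(2\rho)}W_V(m,\rho)\dd m
=\left(1+\frac{s}{2A\rho}+\frac{i(u-T)}{A}\right)^{-N}H_V\left(\frac s2+i\rho u\right).
\end{equation}
Let $G_s(u,\rho)$ be the squared modulus of the first factor on the right. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\Pi_{V,s}\{\rho\in I\}=\frac1{2\pi}\int_I\int_\R G_s(u,\rho)\left|H_V\left(\frac s2+i\rho u\right)\right|^2\dd u\,\frac{{\rm d}\rho}{\rho}.
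\end{equation}
Below, $C$ denotes constants that do not depend on $T$, $u$ or $\rho$.

\begin{lemma}\label{lem:bounds}
For large $T$ and $\rho\geqslant1/8$,
\begin{equation}\label{eq:G}
G_s(u,\rho)\leqslant C\exp\left\{-\frac{\pi sT}{\rho}-\frac{\varepsilon^2d^2}{8}\right\},\qquad d=\min\{|u-T|,T\}.
\end{equation}
Suppose that $\int_\R|H_V(s/2+it)|^2\e^{b|t|}\dd t<\infty$ for some $b\geqslant0$. Then, for $1/8<\rho_1\leqslant1$,
\begin{align}
\Pi_{V,s}\{\rho<1/8\}&\leqslant C\e^{-8\pi sT},\label{eq:small}\\
\Pi_{V,s}\{1/8\leqslant\rho\leqslant\rho_1\}&\leqslant C\max_{1/8\leqslant\rho\leqslant\rho_1}\e^{-T(\pi s/\rho+b\rho)}.\label{eq:middle}
\end{align}
\end{lemma}
\begin{proof}
For $\rho\geqslant1/8$ and $A\geqslant4$,
\[
G_s(u,\rho)\leqslant\left(1+\frac{s}{2A\rho}\right)^{-2N}\left(1+\frac{d^2}{4A^2}\right)^{-N}.
\]
Apply $\log(1+x)\geqslant x-x^2/2$ to the first factor and $\log(1+x)\geqslant x/2$, $0\leqslant x\leqslant1$, to the second. Since $N/A=\pi T$ and $N/A^2=\varepsilon^2$, this gives \eqref{eq:G}.

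By \eqref{eq:planch}, the left side of \eqref{eq:small} is at most a constant times
\[
\int_0^{1/8}\left(1+\frac{s}{2A\rho}\right)^{-2N}\frac{{\rm d}\rho}{\rho^2}
=\frac{2A}{s(2N-1)}\left(1+\frac{4s}{A}\right)^{1-2N}\leqslant C\e^{-8\pi sT}.
\]
Finally, $|u|\geqslant T-d$. Hence, \eqref{eq:G} gives $G_s(u,\rho)\e^{-b\rho|u|}\leqslant C\e^{-T(\pi s/\rho+b\rho)}$ for $1/8\leqslant\rho\leqslant1$. Substitution in \eqref{eq:planch} proves \eqref{eq:middle}.
\end{proof}

\begin{lemma}\label{lem:local}
As $T\to\infty$, the total mass of $\Pi_Y$ is asymptotic to a positive constant times $T^{3/2}\e^{-2\pi T}$. Under the normalized measure,
\[
(m-L+\log T,\ \rho)\xrightarrow{d}(\xi_\varepsilon,1),
\]
where $\xi_\varepsilon$ is normal with mean $-\varepsilon^2/2$ and variance $\varepsilon^2/2$.
\end{lemma}
\begin{proof}
Use the coordinates $\rho=1+x/\sqrt T$ and $m=L-\log T+y$. Put
\[
a_T(x,y)=T^{-1}\e^{\pi T}\rho^{-1/2}\,\e^{-iTm-m/(2\rho)}W_Y(m,\rho),
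\]
with $a_T=0$ for $\rho\leqslant0$. Then ${\rm d}\Pi_{Y,1}=T^{3/2}\e^{-2\pi T}|a_T|^2\dd x\dd y$. By \eqref{eq:FT}, with $w=1/(2\rho)+iv$, the Fourier transform of $a_T$ in $y$ is
\[
\widehat a_T(x,v)=T^{-1}\e^{\pi T}\rho^{-1/2}\,\e^{iv(L-\log T)}(1+w/A)^{-N}\,\Gamma\left(\tfrac32+i\rho(T+v)\right).
\]
Fix $(x,v)$. We have $(1+w/A)^{-N}=\exp\{-Lw+\varepsilon^2w^2/2+o(1)\}$. Since $(\rho-1)\log T\to0$, Stirling's formula gives
\[
\Gamma\left(\tfrac32+i\rho(T+v)\right)=\vartheta_T(x)\sqrt{2\pi}\,T\exp\left\{-\frac{\pi\rho T}{2}-\frac{\pi v}{2}+iv\log T+o(1)\right\},
\]
where $\vartheta_T(x)$ has modulus one and does not depend on $v$. Also, $T(\rho+1/\rho-2)=x^2/\rho$. Consequently,
\begin{equation}\label{eq:limit}
\frac{\widehat a_T(x,v)}{\vartheta_T(x)}\longrightarrow
\sqrt{2\pi}\exp\left\{-\frac{\pi x^2}{2}-\frac{\pi v}{2}+\frac{\varepsilon^2}{2}\left(\frac12+iv\right)^2\right\}.
\end{equation}

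We claim that \eqref{eq:limit} also holds in $L^2(\R^2)$. Recall that $|\Gamma(3/2+it)|^2=\pi(1/4+t^2)/\cosh(\pi t)$, which is at most $C\e^{-2|t|}$. Consider \eqref{eq:planch} with $V=Y$, $s=1$ and $u=T+v$.
\begin{itemize}
\item The region $\rho<1/8$ contributes $O(\e^{-8\pi T})$, by \eqref{eq:small}.
\item The region $\rho\geqslant1/8$, $|v|>T/2$ contributes $O(\e^{-\varepsilon^2T^2/32})$, by \eqref{eq:G}.
\item The region $\rho>8$, $|v|\leqslant T/2$ contributes at most $C\int_8^\infty T\e^{-\rho T}\dd\rho=O(\e^{-8T})$.
\end{itemize}
All three are $o(\e^{-2\pi T})$. In the remaining region, \eqref{eq:G} gives
\[
|\widehat a_T(x,v)|^2\leqslant C\exp\{-\pi x^2/8-\varepsilon^2v^2/8+8\pi|v|\},
\]
and the claim follows by dominated convergence.

Inverting the Gaussian transform in \eqref{eq:limit}, we find that $|a_T|^2$ converges in $L^1(\R^2)$ to a positive multiple of
$\exp\{-\pi x^2-(y+\varepsilon^2/2)^2/\varepsilon^2\}$.
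The density of $\Pi_Y$ with respect to $\Pi_{Y,1}$ is $\e^{m/\rho}\,\Prob(Y\leqslant-m/\rho)$. It lies in $[0,1]$ and tends to one for each fixed $(x,y)$. Both assertions follow.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:four}
Let $X$ be any positive random variable. Then $C_4(\log X)$ has the same law as for a Weibull sample if and only if $X$ has a two-parameter Weibull distribution.
\end{theorem}
\begin{proof}
Only the direct implication needs proof. Let $Z$ be $\log X$, scaled and centred as above, and fix $\varepsilon$.

\smallskip
\emph{Step 1: the representation.} For bounded measurable $\chi$, apply Lemma~\ref{lem:average} to
\[
K(y_1,y_2,y_3,y_4)=\mathbf 1_{\{y_1\leqslant0\}}\,g(y_2)\,\overline{g(y_3)}\,\chi(y_4).
\]
To check absolute convergence, repeat \eqref{eq:dom}--\eqref{eq:planch} for $Y$ with $|g|$ in place of $g$. This bounds the integral for $|K|$ by $C\int_0^\infty\{1+1/(2A\rho)\}^{-2N}\rho^{-2}\dd\rho<\infty$. We obtain
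\[
\int\E[\chi(m+\rho Y)]\dd\Pi_Y=\int\E[\chi(m+\rho Z)]\dd\Pi_Z.
\]
In particular, $\Pi_Y$ and $\Pi_Z$ have the same mass. Let $(m_T,\rho_T)$ be independent of $Z$ and distributed as $(m-L+\log T,\rho)$ under the normalized $\Pi_Z$. Lemma~\ref{lem:local} yields
\[
m_T+\rho_TZ\xrightarrow{d}Y+\xi_\varepsilon,
\]
with $\xi_\varepsilon$ independent of $Y$.

Choose $q_1<q_2$ such that $\Prob(Z\leqslant q_1)$ and $\Prob(Z\geqslant q_2)$ are at least $1/3$. For every $R>0$,
\[
\Prob(m_T+\rho_Tq_1<-R)+\Prob(m_T+\rho_Tq_2>R)\leqslant3\,\Prob(|m_T+\rho_TZ|>R).
\]
Hence, $(m_T,\rho_T)$ is tight. A subsequential limit $(m_*,\rho_*)$, taken independent of $Z$, satisfies
\begin{equation}\label{eq:rep}
m_*+\rho_*Z\stackrel{d}{=}Y+\xi_\varepsilon.
\end{equation}

\emph{Step 2: the right tail of $Z$.} By \eqref{eq:tails}, $\varphi_Z$ is integrable, so $Z$ has a bounded density $f_Z$. Therefore,
\[
\int_\R|H_Z(1/4+it)|^2\dd t=2\pi\int_\R\e^{x/2}f_Z(x)^2\dd x<\infty.
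\]
Now \eqref{eq:dom} and \eqref{eq:small}, with $s=1/2$ and $b=0$, give $\Pi_Z\{\rho<1/8\}=O(\e^{-4\pi T})$. This is negligible compared with the total mass, so $\rho_*\geqslant1/8$ almost surely. By \eqref{eq:rep}, for every $t>0$,
\[
\E[\e^{tm_*}]\,\E[\e^{tZ/8}\mathbf 1_{\{Z>0\}}]\leqslant\E[\e^{t(Y+\xi_\varepsilon)}]<\infty.
\]
Thus, $H_Z$ is holomorphic in $\re w>-1$ and bounded on every strip $0\leqslant\re w\leqslant R$.

\smallskip
\emph{Step 3: the inequality $\rho_*\geqslant1$.} Fix $0<\beta<\pi/2$ and $R>1$, and put
\[
F(w)=H_Z(w)\exp\left\{-i\beta\left(w-\frac{w^2}{2R}\right)\right\},\qquad
|F(x+it)|=|H_Z(x+it)|\,\e^{\beta t(1-x/R)}.
\]
This function is square-integrable on $\re w=0$, by \eqref{eq:tails}, and bounded on $\re w=R$. For $h$ in the unit ball of $L^2(0,1)$, the holomorphic function $\int_0^1F(w+i\tau)h(\tau)\dd\tau$ is therefore bounded on both lines, uniformly in $h$. It grows at most exponentially between them. By the Phragm\'en--Lindel\"of principle, the same bound holds throughout the strip. Taking the supremum over $h$, we get
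\[
\sup_{t\in\R}\int_t^{t+1}|F(s/2+i\tau)|^2\dd\tau<\infty,\qquad 0<s<1.
\]
We may take $\beta$ close to $\pi/2$ and $R$ large, and $|H_Z(\overline w)|=|H_Z(w)|$. Hence,
\[
\int_\R|H_Z(s/2+it)|^2\e^{b|t|}\dd t<\infty\qquad\text{for all }b<\pi.
\]

Let $0<\delta<1/2$. Apply \eqref{eq:dom} and \eqref{eq:middle} with $b=\pi s$ and $\rho_1=1-\delta$. Since $\rho+1/\rho\geqslant2+\delta^2$ for $\rho\leqslant1-\delta$,
\[
\Pi_Z\{1/8\leqslant\rho\leqslant1-\delta\}\leqslant C\e^{-\pi s(2+\delta^2)T}.
\]
For $s$ close to one, this is negligible compared with the total mass. Thus, $\rho_*\geqslant1$ almost surely.

\smallskip
\emph{Step 4: comparison of variances.} Since $\E[Z]=0$, \eqref{eq:rep} gives
\[
\E[m_*]=\E[Y]-\frac{\varepsilon^2}{2},\qquad
\Var(m_*)+\E[\rho_*^2]\Var(Z)=\Var(Y)+\frac{\varepsilon^2}{2}.
\]
By Lemma~\ref{lem:unit}, $\Var(Z)\geqslant\Var(Y)$, so
\[
\Var(m_*)+\E[\rho_*^2-1]\Var(Y)\leqslant\frac{\varepsilon^2}{2}.
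\]
As $\rho_*\geqslant1$, it follows that $(m_*,\rho_*)\to(\E[Y],1)$ in probability when $\varepsilon\to0$. Passing to the limit in \eqref{eq:rep} gives $\E[Y]+Z\stackrel{d}{=}Y$. Hence, $\log X$ has the type of $Y$, and $X$ is Weibull.
\end{proof}

\begin{remark}
Applied to $1/X$, Theorem~\ref{thm:four} characterizes the Fr\'echet family from four observations.
\end{remark}

\section{Characterization of general lifetime models}\label{sec:five}

With a fifth observation, no information about the zeros of $M_Y$ is needed. In this section, $Y$ has a density $f_Y$ and satisfies
\begin{equation}\label{eq:class}
\int_\R f_Y(y)^2\dd y<\infty,\qquad \sum_{j\geqslant1}\E[Y^{2j}]^{-1/(2j)}=\infty.
\end{equation}
The second requirement is Carleman's condition. It implies that all moments are finite and that they determine the law. It passes to $D_Y$, since $\E[D_Y^{2j}]\leqslant4^j\E[Y^{2j}]$.

\begin{example}
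Condition \eqref{eq:class} holds for $Y=\log X$ whenever $xf_X(x)$ is bounded and $\E[X^\delta+X^{-\delta}]<\infty$ for some $\delta>0$. This covers the generalized gamma, lognormal, log-logistic, Burr, Pareto, inverse Gaussian and Birnbaum--Saunders distributions.
\end{example}

Let $Z\sim_5Y$. By Plancherel's theorem, $M_Y(1)<\infty$. Lemma~\ref{lem:product} then shows that $\psi_V$ is integrable and $\E|V|<\infty$ for both $V=Y$ and $V=Z$.

Call a nonzero real vector $t$ a \emph{contrast} if its coordinates sum to zero, and put
\[
\Phi^V_t(\rho)=\prod_j\varphi_V(\rho t_j).
\]
This is the characteristic function of $\Lambda_V=\sum_jt_jV_j$. It is integrable, because at least two coordinates of $t$ are nonzero, and it is $1+O(\rho)$ at the origin. The next lemma shows that five observations already determine certain integrals involving six.

\begin{lemma}\label{lem:six}
Put $\kappa=\E[\log|D_Z|]-\E[\log|D_Y|]$. The identity
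\begin{equation}\label{eq:kappa}
\int_0^\infty\{\Phi_t^Y(\rho)-\Phi_t^Z(\rho)\}\,\frac{{\rm d}\rho}{\rho}=\kappa
\end{equation}
holds for every contrast of length at most five. It also holds for every concatenation of two contrasts of length three.
\end{lemma}
\begin{proof}
For $\delta>0$, Frullani's formula gives, with principal logarithms,
\[
\int_0^\infty(\Phi_t^Y-\Phi_t^Z)\,\e^{-\delta\rho}\,\frac{{\rm d}\rho}{\rho}
=\E[\log(\delta-i\Lambda_Z)]-\E[\log(\delta-i\Lambda_Y)].
\]
The variables $\Lambda_V$ and $D_V$ have bounded densities and finite means. We may therefore let $\delta\to0$ on both sides by dominated convergence. The statistic $\log(-i\Lambda_V)-\log|D_V|$ is invariant, which proves the first assertion.

Let $\mathcal L=L^2((0,\infty),{\rm d}\rho/\rho)$, with the bilinear form $(f,h)=\int fh\dd\rho/\rho$. For $a>0$ and a contrast $t$ of length three, consider the elements
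\[
e_a^V(\rho)=\psi_V(a\rho)-\psi_V(2a\rho),\qquad h_t^V=\Phi_t^V-\psi_V
\]
of $\mathcal L$. Each of the products $e_a^Ve_b^V$ and $h_t^Ve_b^V$ is a sum of four functions $\Phi^V$, two with each sign, whose contrasts have length at most five. By the first assertion,
\begin{equation}\label{eq:gram}
(e_a^Y,e_b^Y)=(e_a^Z,e_b^Z),\qquad (h_t^Y,e_b^Y)=(h_t^Z,e_b^Z).
\end{equation}

By Wiener's theorem, the dilates of an element of $\mathcal L$ span a dense subspace if its Mellin transform is nonzero almost everywhere on the imaginary axis. The Mellin transform of $e_1^V$ is holomorphic in $|\re z|<1$ and equals $(1-2^{-z})M_V(z)>0$ for $0<z<1$. Thus, the real functions $e_a^V$ span a dense subspace for both choices of $V$.

By the first part of \eqref{eq:gram}, the map $e_a^Y\mapsto e_a^Z$ extends to a unitary operator on $\mathcal L$ that preserves the bilinear form. By the second part, it sends $h_t^Y$ to $h_t^Z$. Therefore, $(h_t^Y,h_{t'}^Y)=(h_t^Z,h_{t'}^Z)$. Expand
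\[
h_t^Vh_{t'}^V=\Phi_t^V\Phi_{t'}^V-\Phi_t^V\psi_V-\psi_V\Phi_{t'}^V+\psi_V^2.
\]
Applying the first assertion to the last three terms gives \eqref{eq:kappa} for the concatenation $(t,t')$.
\end{proof}

\begin{theorem}\label{thm:five}
Let $Y$ satisfy \eqref{eq:class}, and let $Z$ be any real random variable. If $Z\sim_5Y$, then $Z$ and $Y$ have the same type.
\end{theorem}
\begin{proof}
\emph{Step 1: a second identity for $M_V$.} Let $a,b,u>0$. Apply Lemma~\ref{lem:six} to $(a+u,-a,-b-u,b)$ and to the concatenation of $(a+u,-a,-u)$ and $(-b-u,b,u)$. Subtracting, we find that
\[
\int_0^\infty\varphi_V((a+u)\rho)\,\overline{\varphi_V(a\rho)}\;\overline{\varphi_V((b+u)\rho)}\,\varphi_V(b\rho)\,\{1-\psi_V(u\rho)\}\,\frac{{\rm d}\rho}{\rho}
\]
is the same for $Y$ and $Z$. For $s>0$, define
\[
P^V_{s,u}(\rho)=\int_1^2\varphi_V((sa+u)\rho)\,\overline{\varphi_V(sa\rho)}\dd a,\qquad
P^V(\rho)=\int_1^2\psi_V(a\rho)\dd a.
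\]
Averaging the preceding integral over $a\in[s,2s]$ and $b\in[1,2]$ shows that
\begin{equation}\label{eq:J}
\int_0^\infty P^V_{s,u}(\rho)\,\overline{P^V_{1,u}(\rho)}\;\frac{1-\psi_V(u\rho)}{u^2}\,\frac{{\rm d}\rho}{\rho}
\end{equation}
is the same for $Y$ and $Z$.

Let $\sigma_V^2=\Var(V)\in(0,\infty]$. As $u\to0$, the quotient $\{1-\psi_V(u\rho)\}/u^2$ tends to $\sigma_V^2\rho^2$ and never exceeds this limit. Also, $P^V_{s,u}(\rho)\to P^V(s\rho)$. For $u\leqslant s$,
\[
|P^V_{s,u}(\rho)|\leqslant\frac{w_V(s\rho)}{s\rho},\qquad w_V(x)\coloneqq\int_x^{3x}\psi_V(t)\dd t.
\]
The function $w_V$ is bounded and $\int_0^\infty w_V(x)\dd x/x=M_V(1)\log3$, so $w_V\in\mathcal L$. Hence, \eqref{eq:J} stays bounded for $V=Y$. Fatou's lemma, with $V=Z$ and $s=1$, gives $\sigma_Z<\infty$.

Rescale $Z$ so that $\sigma_Z=\sigma_Y$. This preserves $Z\sim_5Y$. Dominated convergence in \eqref{eq:J} now shows that
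\[
\int_0^\infty P^V(s\rho)P^V(\rho)\,\rho\dd\rho
\]
is the same for $Y$ and $Z$. Multiply by $s^{i\tau}$ and integrate over $s>0$. Since $P^V$ is integrable, the result is
\[
\left|\int_0^\infty P^V(x)x^{i\tau}\dd x\right|^2=|M_V(1+i\tau)|^2\left|\int_1^2a^{-1-i\tau}\dd a\right|^2.
\]
Therefore,
\begin{equation}\label{eq:line}
|M_Y(1+i\tau)|=|M_Z(1+i\tau)|\neq0\qquad\text{for all small real }\tau.
\end{equation}

\emph{Step 2: periodicity in the fractional order.} The function $\omega=c_Z/c_Y$ is meromorphic in $-1<\re z<2$. It is finite and positive on $(-1,2)$, and $\omega(0)=1$. By \eqref{eq:product} and \eqref{eq:line}, $|\omega(1+i\tau)|=1$ for small $\tau$. Analytic continuation and \eqref{eq:reflect} give
\[
\omega(z)\omega(2-z)=1\quad(0<\re z<2),\qquad \omega(z)\omega(-z)=1\quad(|\re z|<1).
\]
Hence, $\omega(z)=\omega(z-2)$ for $1<\re z<2$. Thus, $\omega$ extends to a meromorphic function of period two with no real poles.

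It follows that $c_Z=\omega c_Y$ continues holomorphically along the whole positive axis. By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point \citep[Chapter~II]{Widder1941}. Applied to the law of $\log|D_Z|$, this shows that $c_Z(r)$ is finite and equals $\omega(r)c_Y(r)$ for every $r>0$. Since $\omega(2j)=1$, the symmetric variables $D_Y$ and $D_Z$ have the same moments. By Carleman's condition, $D_Y\stackrel{d}{=}D_Z$.

\smallskip
\emph{Step 3: recovery of the law.} Let $t$ be a contrast of length three. The statistic $\Lambda_V/|V_4-V_5|$ is invariant, so
\[
\E[|\Lambda_V|^{i\tau}\mathbf 1_{\{\pm\Lambda_V>0\}}]\,c_V(-i\tau)
\]
is the same for $Y$ and $Z$. The common factor $c_Y=c_Z$ has only isolated zeros on the imaginary axis. Hence, $\Lambda_Y\stackrel{d}{=}\Lambda_Z$.

We finish as in \citet{Kotlarski1967}. Near the origin, the continuous function $\chi=\varphi_Z/\varphi_Y$ satisfies $|\chi|=1$ and $\chi(a)\chi(b)=\chi(a+b)$. So $\chi(a)=\e^{i\mu a}$ there, for some real $\mu$. Thus, $Z-\mu$ and $Y$ have the same moments, and hence the same law.
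\end{proof}

\begin{remark}
Carleman's condition cannot be replaced by the finiteness of all moments, for any sample size $n\geqslant3$. This follows from a classical construction for the location problem. Let $q$ be an even Schwartz density whose characteristic function vanishes outside $[-1,1]$, and let $R>n$. For the density $q(y)\{1+\cos(Ry+\beta)\}$ and a contrast $t$ of length $n$, the factors $\e^{\pm i\beta}$ cancel in $\Phi_t$. The law of $C_n$ therefore does not depend on $\beta$. All these densities have mean zero, but $\beta=0$ gives a symmetric law and $\beta=\pi/2$ does not.
\end{remark}

\section{Samples of size three}\label{sec:three}

We now show that five cannot be replaced by three in Theorem~\ref{thm:five}. For a sample of size three from a density $f$, the configuration is equivalent to the ranks together with
\[
\Theta=\frac{V_{(2)}-V_{(1)}}{V_{(3)}-V_{(1)}}.
\]
The ranks are uniform and independent of $\Theta$. The density of $\Theta$ is $6S_f$, where
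\[
S_f(\theta)=\iint_{p<q}(q-p)f(p)f(x_\theta)f(q)\dd p\dd q,\qquad x_\theta=(1-\theta)p+\theta q.
\]
For the uniform density $f_0=\mathbf 1_{[0,1]}$, we have $S_{f_0}=1/6$.

\begin{theorem}\label{thm:three}
For every small $\delta>0$, there is a bounded density that is positive on $[0,1]$, equals $\delta$ on $[2,3]$, vanishes elsewhere, and gives $C_3$ the same law as the uniform distribution.
\end{theorem}
\begin{proof}
Let $\mathcal V$ be the space of functions of bounded variation on $\R$ that vanish outside $[0,3]$, identified almost everywhere. It is a Banach space under the total variation of the derivative ${\rm d}f$, and this norm dominates the essential supremum. Let $\mathcal V_0$ be the subspace of functions that vanish outside $[0,1]$. Define
\[
\mathcal T(f)(\theta)=-\mathbf 1_{(0,1)}(\theta)\iint_{p<q}(q-p)^3f(x_\theta)\dd f(p)\dd f(q).
\]
The variation of $\theta\mapsto f(x_\theta)$ is at most that of $f$. Hence, $\mathcal T$ comes from a bounded trilinear map $\mathcal V^3\to\mathcal V_0$, and it is smooth.

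The measure ${\rm d}f_0$ has mass $1$ at $0$ and mass $-1$ at $1$. Thus, $\mathcal T(f_0)=f_0$. Moreover, $f_0(x_\theta)=1$ for $0\leqslant p<q\leqslant1$. The derivative of $\mathcal T$ at $f_0$, restricted to $\mathcal V_0$, is therefore
\[
h\longmapsto h+\ell(h)f_0
\]
for a bounded linear functional $\ell$. Homogeneity gives $\ell(f_0)=2$, so this map has the inverse $h\mapsto h-\ell(h)f_0/3$. By the implicit function theorem, there are $h_\delta\in\mathcal V_0$, with $h_\delta\to0$ as $\delta\to0$, such that
\[
f=f_0+h_\delta+\delta\mathbf 1_{[2,3]}\qquad\text{satisfies}\qquad\mathcal T(f)=f_0.
\]
For small $\delta>0$, this function is positive on $[0,1]$.

Consider the operator $\mathcal Du=-\theta(1-\theta)u''+3(2\theta-1)u'+6u$. Direct differentiation gives, in the sense of distributions,
\[
\mathcal D\{(q-p)f(x_\theta)\}=-\frac{\partial^2}{\partial p\,\partial q}\{(q-p)^3f(x_\theta)\}.
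\]
For $\chi\in C_c^\infty(0,1)$, the function $(q-p)^3\int\chi(\theta)f(x_\theta)\dd\theta$ is smooth on $p<q$. Its derivatives of order at most two tend to zero on the diagonal. Integration by parts in $p$ and $q$ therefore leaves no boundary terms, and gives $\mathcal DS_f=\mathcal T(f)=1$ on $(0,1)$.

The solutions of this equation are $1/6+c_1\theta^{-2}+c_2(1-\theta)^{-2}$. Since $S_f$ is bounded, $S_f=1/6$. Finally, $(\int f)^3=6\int_0^1S_f=1$, so $f$ is a density.
\end{proof}

Both densities in Theorem~\ref{thm:three} satisfy \eqref{eq:class}. They have different types, because only one of them has connected support.

\section{Goodness of fit from small groups}\label{sec:test}

Suppose that $J$ groups of four lifetimes are observed,
\[
X_{ji}=\lambda_jE_{ji}^{1/k_j},\qquad j=1,\ldots,J,\quad i=1,\ldots,4.
\]
The parameters $k_j,\lambda_j>0$ are arbitrary, and the $E_{ji}$ are independent positive variables with a common unknown law. The null hypothesis is that this law is Weibull.

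Let $\widehat F_J$ be the empirical distribution function on $\R^4$ of the $J$ configurations of the log-lifetimes. Let $F_0$ be the distribution function of $C_4$ under \eqref{eq:gumbel}, and put
\[
\Delta_J=\sup_{x\in\R^4}|\widehat F_J(x)-F_0(x)|.
\]
The null law of $\Delta_J$ involves no parameters. For $0<\alpha<1$, denote its $(1-\alpha)$-quantile by $d_{J,\alpha}$.

\begin{proposition}
The test that rejects when $\Delta_J>d_{J,\alpha}$ has level at most $\alpha$ for every $J$. Under every non-Weibull law, its power does not depend on the $(k_j,\lambda_j)$ and tends to one as $J\to\infty$.
\end{proposition}
\begin{proof}
The configurations are independent, with a common distribution function $F$ that does not depend on the parameters. By the Glivenko--Cantelli theorem, $\Delta_J\to\sup|F-F_0|$ almost surely. Under the null hypothesis this limit is zero, so $d_{J,\alpha}\to0$. Otherwise it is positive, by Theorem~\ref{thm:four}.
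\end{proof}

By Remark~\ref{rem:res}, FPLD residuals can be used in place of configurations. By Theorem~\ref{thm:five}, the same construction with groups of five is consistent for any type that satisfies \eqref{eq:class}.

\section{Concluding remarks}\label{sec:end}

In this paper, we used fractional moments of pairwise log-differences to identify a model rather than its parameters. Four observations characterize the Weibull family, and five characterize every type that satisfies \eqref{eq:class}. In both cases the competing law is arbitrary. In view of Theorem~\ref{thm:three}, the smallest sample size that works for the whole class \eqref{eq:class} is four or five.

Deciding between these two values remains open, as does the case of three observations from the Weibull family. Quantitative versions of Theorems~\ref{thm:four} and~\ref{thm:five} would also be useful, since they would indicate how many groups are needed to detect a given departure from the model.

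\end{document}
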